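# A Five Color Theorem for Mean Shift Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean shift tracker can overshoot the maximum of the Bhattacharyya coefficient, and it is shown that the number of colors determines when this is possible. Histograms are computed by integration over the frame, the kernel profile is convex with finite slope, and all colors absent from the target model count as one. With two colors no step decreases the coefficient. With at most five colors no step decreases it near an exact match, and an exact match which is an isolated fixed point attracts the iterations. Both thresholds are attained by the Epanechnikov kernel in every dimension. They follow from a sharp bound on the Fisher information of a kernel weighted histogram. For this kernel in the plane, the limit of infinitely fine coloring is solved in closed form. The undamped iterations then miss the target from almost every overlapping initial position, and approach a cycle of period two at about 4.48% of the window radius from it.

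## 1 Introduction

The tracker of Comaniciu, Ramesh and Meer [2] locates a target by maximizing the Bhattacharyya coefficient between two color histograms. Each iteration linearizes the coefficient and takes one mean shift step. The step may decrease the coefficient, so it is halved until it no longer does. Halving was needed in fewer than 0.1% of the maximizations reported in [2], and it is left out of the practical algorithm in [3].

The convergence theory of mean shift [5, 8, 9, 10] does not justify this omission, because it concerns data with fixed weights. The tracker recomputes its weights at every step. Moreover, the coefficient is concave in the histogram, so its linearization is an upper bound, while the usual ascent argument needs a lower bound.

This paper asks how many colors the tracker can tolerate before its steps become too long. Additional colors make the histogram more sensitive to position, but the step length is not reduced in response. For histograms computed by integration, the worst case over all convex profiles of finite slope is the following.

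| Number of colors | Halving at an arbitrary location | Halving near an exact match |
|---|---|---|
| $m\le 2$ | never | never |
| $3\le m\le5$ | possible | never |
| $m\ge6$ | possible | up to $\lceil\log_2(m-1)\rceil-2$ times |

Section 2 defines the iteration, and Section 3 bounds the rate of change of a histogram. The thresholds are derived in Section 4. Finely colored targets are analyzed in Section 5, and Section 6 discusses related work and limitations. The proofs are in the Appendix.

## 2 The Tracking Iteration

### 2.1 Color Representation

Throughout, the profile $k:[0,\infty)\to[0,\infty)$ is convex and nonincreasing, with finite slope at zero. The kernel $K(x)=k(\|x\|^2)$ has unit integral over $\mathbb R^d$. Let $g=-k'$, using the right derivative, and let

$$G=\int g(\|x\|^2)\,dx .$$

The normal profile and the Epanechnikov profile $c(1-s)_+$ are both admitted. The open unit ball centered at $y$ is $B(y)$. We write $B=B(0)$ and denote volume by $|\cdot|$.

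A *frame* is a finite measurable partition of $\mathbb R^d$ into sets $A_u$, one for each color. Define

$$p_u(y)=\int_{A_u}K(x-y)\,dx,\qquad g_u(y)=\int_{A_u}g(\|x-y\|^2)\,dx .$$

Then $\sum p_u=1$ and $\sum g_u=G$, and $p_u$ and $g_u$ vanish together. The function $p_u$ is continuously differentiable, with

$$\nabla p_u(y)=2\int_{A_u}(x-y)\,g(\|x-y\|^2)\,dx .$$

The *target model* is a probability vector $q$, and the Bhattacharyya coefficient is

$$\rho(y)=\sum_u\sqrt{q_u\,p_u(y)} .$$

A location $y^*$ with $p(y^*)=q$ is an *exact match*.

### 2.2 The Mean Shift Step

Assume $\rho(y)>0$. Color $u$ receives the weight $w_u=\sqrt{q_u/p_u(y)}$, taken as zero if $p_u(y)=0$. The tracker moves to the weighted mean

$$T(y)=\frac1W\sum_u w_u\int_{A_u}x\,g(\|x-y\|^2)\,dx,\qquad W=\sum_u w_ug_u .$$

Where all the colors of the model are present, this reads

$$T(y)=y+\nabla\rho(y)/W. \tag{1}$$

Let $T_\tau(y)=y+\tau(T(y)-y)$. The *halving rule*, Step 4 in [2], tries $\tau=1,\frac12,\frac14,\dots$ until $\rho(T_\tau(y))\ge\rho(y)$.

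The colors with $q_u=0$ can be merged into one without changing $\rho$ or $T$. We denote by $m$ the number of colors after this merging. Thus a model with four colors has $m\le5$ on any background.

## 3 A Sharp Bound for Kernel Weighted Histograms

The sensitivity of the histogram to position is measured by the *gain matrix*

$$\Gamma(y)=\frac1{4G}\sum_{u:\,p_u(y)>0}\frac{\nabla p_u\nabla p_u^{\top}}{p_u}.$$

This is the Fisher information of the histogram divided by $4G$. At an exact match, when every color of the frame belongs to the model, the Jacobian of $T$ is $I-\Gamma$. Overshooting is therefore associated with eigenvalues above two.

**Theorem 1.** *If $0<p_u(y)<1$, then*

$$\|\nabla p_u(y)\|^2<2G\,p_u(y)\,(1-p_u(y)). \tag{2}$$

*Consequently, if exactly $n\ge2$ colors have $p_u(y)>0$, then*

$$\operatorname{tr}\Gamma(y)<\frac{n-1}{2}. \tag{3}$$

Each color after the first thus adds at most one half to the possible gain, whatever the dimension and the shape of the regions. The constant is optimal for every $n$ and $d$. For the Epanechnikov kernel, the construction in Theorem 4 brings a single eigenvalue arbitrarily close to $(n-1)/2$.

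## 4 Color Thresholds

### 4.1 Ascent at Arbitrary Locations

The first threshold requires no agreement between the model and the frame.

**Theorem 2.** *If $m\le2$, $\rho(y)>0$ and $T(y)\ne y$, then $\rho(T(y))>\rho(y)$. For $m=3$ this fails with the Epanechnikov kernel in every dimension.*

### 4.2 Ascent near an Exact Match

**Theorem 3.** *Let $y^*$ be an exact match, and let $0<\tau\le1$ satisfy $\tau(m-1)\le4$. There are $c_0>0$ and a neighborhood of $y^*$ in which*

$$\rho(T_\tau(y))\ge\rho(y)+c_0\|T_\tau(y)-y\|^2. \tag{4}$$

*If $y^*$ is an isolated fixed point of $T$, the iterates of $T_\tau$ converge to it from all sufficiently close initial locations. If $1-\rho(y)\ge\kappa\|y-y^*\|^2$ near $y^*$ for some $\kappa>0$, then $y^*$ is isolated and the convergence is geometric.*

The case $\tau=1$, $m\le5$ is the five color theorem. The next result shows that the condition on $\tau$ cannot be weakened.

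**Theorem 4.** *Take the Epanechnikov kernel in any dimension, and suppose $0<\tau\le1$ and $\tau(m-1)>4$. There are a unit vector $e$ and a frame with $m-1$ colors in $B$ and one color outside, with the following properties for the model $q=p(0)$.*

1. *For some $\kappa>0$, $1-\rho(y)\ge\kappa\|y\|^2$ near $0$.*
2. *For every $\tau'\in[\tau,1]$ and all sufficiently small $t\neq0$, the point $T_{\tau'}(te)$ lies on the line $\mathbb Re$, is farther from $0$ than $te$, and has a smaller coefficient.*

With six colors, therefore, a perfectly modeled target can be an unstable fixed point of the tracker. For $m\ge2$, Theorems 3 and 4 together show that the worst case number of halvings arbitrarily close to an exact match is exactly

$$\max\{0,\ \lceil\log_2(m-1)\rceil-2\}.$$

## 5 Finely Colored Targets

The frames of Theorem 4 contain very thin regions. We show next that the instability also arises for ordinary textures once the colors are fine enough, and that it then has a definite amplitude.

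Let $d=2$, take the Epanechnikov kernel of radius one, and let $q=p(0)$. A frame is *$(\eta,M)$-fine* if each color of the model occupies a set of diameter at most $\eta$, and each disk of radius $\eta$ meets at most $M$ of these sets. A linear ramp in two color channels, quantized into square bins, is an example in which $M$ is independent of the bin size.

For $0<r<2$ define

$$\gamma(r)=\frac{\xi\cosh\xi-\sinh\xi}{4(\sinh\xi-\xi)},\qquad r=\frac{2}{\cosh(\xi/2)},\quad \xi>0. \tag{5}$$

**Theorem 5.** *Fix $M$.*

1. *As $\eta\to0$, the functions $\rho$ and $T$ of any $(\eta,M)$-fine frames converge uniformly on compact subsets of $\{\|y\|<2\}$ to limits $\rho_\infty$ and $T_\infty$. The limit $\rho_\infty$ is a strictly decreasing function of $\|y\|$. Moreover, $T_\infty(0)=0$ and, for $y\ne0$,*
$$T_\infty(y)=(1-\gamma(\|y\|))\,y .$$

2. *The equation $\gamma(r)=2$ has a unique root $r_*\approx0.0448$. For every $y$ with $0<\|y\|<2$, except on finitely many circles, the iterates of $T_\infty$ approach the cycle $\pm r_*\,y/\|y\|$.*

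3. *If $r_*<\|y\|\le 0.2$, every step of this orbit strictly increases $\rho_\infty$. The halving rule never intervenes, and the orbit still approaches the cycle.*

4. *For sufficiently small $\eta$, the map $T$ of every $(\eta,M)$-fine frame sends the ring $0.04\le\|y\|\le0.2$ into itself. Every step taken from this ring is longer than $0.08$.*

The radius $r_*$ does not depend on the texture. In the limit, the coefficient has no false maximum in $\|y\|<2$, and yet the tracker misses the true one.

Part 4 concerns frames with finitely many colors. The algorithm of [2] stops when two successive locations fall in the same pixel. For a window radius of at least 18 pixels, a step of $0.08$ radii exceeds the diagonal of a pixel. The tracker without halving then never meets this stopping criterion once it is in the ring.

## 6 Discussion

The closest earlier analysis is that of Hager, Dewan and Stewart [7]. They wrote the tracking criterion as a sum of squared differences of square root histograms and derived Newton type iterations. The matrix $\Gamma$ is, up to a factor, their normal matrix. Its rank determines which motions are observable [4, 7]. Our results concern its largest eigenvalue, and we are not aware of an earlier color threshold or of the limit (5).

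For fixed weights, the ascent property goes back to the convexity argument in [2] and was interpreted as bound optimization in [5]. The same argument gives (A.2) below. Convergence of the locations was proved under various assumptions in [8, 9, 10]. In particular, Epanechnikov mean shift with fixed weights terminates after finitely many steps [8].

Barnes, Han and Özgür [1] bound the trace of the Fisher information of an $n$ level quantizer by $nI_0$, where $I_0$ bounds the directional variance of the unquantized score. For the Epanechnikov kernel $I_0$ is infinite, whereas Theorem 1 gives the sharp bound $2G(n-1)$. Inequality (2) is related to Glaeser's inequality for nonnegative functions [6], which gives only $\|\nabla p_u\|^2\le4Gp_u$.

The results have the following limitations.

- They cover pixel images when the kernel is integrated over each pixel. They are not claimed for sums over pixel centers.
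- The thresholds are worst cases over profiles and frames, and the neighborhood in Theorem 3 depends on the frame.
- In Theorem 5, failure in the presence of halving is proved only for the limit map, and the fineness required in part 4 is not computed.

Finally, since $\gamma$ is unbounded, no constant damping removes the cycles of the limit map. Damping does shrink them rapidly. They occur where $\tau\gamma=2$, which for $\tau=\frac12$ is at a radius of about $8\cdot10^{-4}$.

## APPENDIX

### Preliminaries

There is a finite measure $\nu$ on $(0,\infty)$ with $g(s)=\nu\{r:r^2>s\}$. Hence $k$ has the standard representation

$$k(s)=\int(r^2-s)_+\,d\nu(r). \tag{A.1}$$

Since $K$ is integrable and $\nu$ is finite, $G$ is finite and $\nabla K$ is integrable.

For a displacement $\delta$, let

$$\psi(z)=K(z-\delta)-K(z)-g(\|z\|^2)\,(2z^\top\delta-\|\delta\|^2).$$

Convexity gives $\psi\ge0$, and symmetry gives $\int\psi=G\|\delta\|^2$. Writing $R_u=\int_{A_u}\psi(x-y)\,dx$, we obtain

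$$p_u(y+\delta)-p_u(y)=\delta^\top\nabla p_u(y)-g_u(y)\|\delta\|^2+R_u,\qquad R_u\ge0,\quad \sum_uR_u=G\|\delta\|^2. \tag{A.2}$$

We also use the function

$$P(y)=\int_{\mathbb R^d\setminus B}(1-\|x-y\|^2)_+\,dx .$$

The lens $B\cap B(y)$ has centroid $y/2$, and its volume $V(\|y\|)$ is Lipschitz with $V(0)=|B|$. Therefore

$$\nabla P(y)=-2\int_{B\cap B(y)}(x-y)\,dx=V(\|y\|)\,y . \tag{A.3}$$

In particular, $P(y)\sim|B|\,\|y\|^2/2$ as $y\to0$.

### Proof of Theorem 1

For a measurable set $S\subset(-\ell,\ell)$, let

$$\alpha=\int_S(\ell^2-t^2)\,dt,\qquad \beta=\int_{(-\ell,\ell)\setminus S}(\ell^2-t^2)\,dt,\qquad v=\int_S t\,dt .$$

We first show that

$$v^2\le\ell\,\frac{\alpha\beta}{\alpha+\beta}, \tag{A.4}$$

with strict inequality when $v\neq0$.

By scaling, assume $\ell=1$. If $\alpha\beta=0$, then $v=0$. Otherwise choose $a\in(-1,1)$ with $\int_a^1(1-t^2)\,dt=\alpha$. Since $t/(1-t^2)$ is increasing,

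$$(\mathbf 1_{(a,1)}-\mathbf 1_S)(t)\left(t-\frac{a(1-t^2)}{1-a^2}\right)\ge0 .$$

Integration gives $v\le(1-a^2)/2$, and reflection gives the same bound for $-v$. We have $\alpha=(1-a)^2(2+a)/3$ and $\beta=(1+a)^2(2-a)/3$. Thus

$$\frac{\alpha\beta}{\alpha+\beta}=\frac{(1-a^2)^2(4-a^2)}{12}>\frac{(1-a^2)^2}{4},$$

which proves (A.4).

Now take $y=0$ and write $p=p_u(0)$. We may assume $\nabla p_u(0)\ne0$. Let $e$ be its direction. For $r>0$ and $z\perp e$ with $\|z\|<r$, put

$$\ell=\sqrt{r^2-\|z\|^2},\qquad S=\{t\in(-\ell,\ell):z+te\in A_u\}.$$

Denote integration with respect to $dz\,d\nu(r)$ by $\langle\cdot\rangle$. From (A.1),

$$\langle\alpha\rangle=p,\qquad\langle\beta\rangle=1-p,\qquad\langle2v\rangle=\|\nabla p_u\|,\qquad\langle2\ell\rangle=G .$$

On a set of positive measure $v\neq0$, so (A.4) and the Cauchy–Schwarz inequality give

$$\|\nabla p_u\|^2<4\langle\ell\rangle\Big\langle\frac{\alpha\beta}{\alpha+\beta}\Big\rangle\le2G\,\big\langle(1-p)^2\alpha+p^2\beta\big\rangle=2G\,p(1-p).$$

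The second inequality uses $\alpha\beta/(\alpha+\beta)=\min_s[(1-s)^2\alpha+s^2\beta]$. This proves (2). Dividing by $4Gp_u$ and summing over the $n$ colors gives (3). ∎

### Proof of Theorem 2

For $m=1$ we have $T(y)=y$. Let $m=2$, and write $p_1=\sin^2\theta$ and $q_1=\sin^2\phi$ with angles in $[0,\pi/2]$. Then $\rho=\cos(\phi-\theta)$. By (2), the continuous function $\theta$ has gradient of norm at most $L=\sqrt{G/2}$ wherever $0<\theta<\pi/2$. It is therefore $L$-Lipschitz.

The step is

$$\delta=T(y)-y=\frac{w_1-w_2}{2W}\,\nabla p_1(y).$$

Since $\delta\neq0$, we have $0<p_1(y)<1$ and $p_1(y)\ne q_1$. Label the colors so that $\phi>\theta$, which gives $w_1>1>w_2$. By (A.2) and $W\ge w_1g_1$,

$$p_1(y+\delta)-p_1(y)\ge\Big(\frac{2W}{w_1-w_2}-g_1\Big)\|\delta\|^2>0 .$$

Hence the new angle $\theta'$ exceeds $\theta$. It remains to show that $\theta'<2\phi-\theta$.

This is immediate if $2\phi-\theta>\pi/2$. Otherwise $\pi/2-\phi\ge\frac12(\pi/2-\theta)$, and the concavity of the sine gives $w_2=\cos\phi/\cos\theta\ge\frac12$. Thus $W\ge G/2=L^2$. By (1), $\delta=\sin(\phi-\theta)\nabla\theta/W$, and so

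$$\theta'-\theta\le L\|\delta\|\le\sin(\phi-\theta)<2(\phi-\theta).$$

This proves the ascent.

For the counterexample, fix a unit vector $e$. Let colors 1 and 2 occupy the balls of radius $0.1$ centered at $0.8e$ and $-0.8e$. Let color 3 occupy the rest, and take $q=(\frac12,\frac12,0)$. For $|t|<0.1$ both balls lie in $B(te)$. Hence $g_1=g_2$, and

$$p_{1}(te),\,p_2(te)\ \propto\ b-(0.8\mp t)^2,\qquad b=1-\frac{0.01\,d}{d+2}.$$

It follows that $\rho(te)$ is even and strictly concave on this interval. Also,

$$T(te)=0.8\,\frac{w_1-w_2}{w_1+w_2}\,e=\Big(-\frac{0.64}{b-0.64}\,t+o(t)\Big)e .$$

The slope is below $-1$, so $\rho(T(te))<\rho(te)$ for small $t\neq0$. ∎

### Proof of Theorem 3

Take $y^*=0$. Number the colors of the model $1,\dots,n$, and give the index $0$ to the merged color, if there is one. Let $\chi=m-n\in\{0,1\}$, and let $\lambda$ be the largest eigenvalue of $\Gamma(0)$. Then

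$$\lambda+\chi/2<2/\tau . \tag{A.5}$$

For $n\ge2$ this follows from (3) and $\tau(m-1)\le4$. For $n=1$ it follows from $\lambda=0$ and $\tau\le1$.

Let $\delta=T_\tau(y)-y$. As $y\to0$, we have $w_u\to1$ for $u\geq1$, $g_0\to0$, $W\to G$ and $\delta\to0$. All the $o(1)$ terms below refer to this limit.

*The colors outside the model.* We claim that, when $\chi=1$,

$$R_0\le(G/2+o(1))\|\delta\|^2. \tag{A.6}$$

Since $p_0(0)=0$, the set $A_0$ is null unless $K$ has bounded support. In the latter case, rescale so that the support has radius one. Then $A_0\cap B$ is null, and $\nu$ is carried by $(0,1]$.

Write $\psi=\int\psi_r\,d\nu(r)$, where $\psi_r$ is formed from the profile $(r^2-s)_+$. Each $\psi_r$ is nonnegative, has integral at most $|B|\|\delta\|^2$, and vanishes for $\|z\|>r+\|\delta\|$. Among the radii $r<1$, only those with $r\ge1-\|y\|-\|\delta\|$ contribute to $R_0$, and their $\nu$-measure tends to zero.

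For $r=1$, the integral of $\psi_1(x-y)$ over the complement of $B$ is

$$P(y+\delta)-P(y)-\delta^\top\nabla P(y)+|B(y)\setminus B|\,\|\delta\|^2=(|B|/2+o(1))\|\delta\|^2 .$$

Here we used (A.3): the map $\nabla P(y)-|B|y$ has Lipschitz constant $O(\varepsilon)$ on the ball of radius $\varepsilon$. Since $\nu(\{1\})|B|\le G$, the claim follows.

*Ascent.* For $u\geq1$ let $a_u=\sqrt{p_u}$, and denote by $\Delta$ the increment from $y$ to $y+\delta$. We have the identity

$$\sqrt{q_u}\,\Delta a_u=\tfrac12w_u\big(\Delta p_u-(\Delta a_u)^2\big).$$

Summing over $u\ge1$ and using (A.2) and (1) gives

$$\Delta\rho=\Big(\frac1\tau-\frac12\Big)W\|\delta\|^2+\frac12\sum_{u\ge1}w_uR_u-\frac12\sum_{u\ge1}w_u(\Delta a_u)^2 .$$

By (A.2) and (A.6), the first sum is at least $G(1-\chi/2-o(1))\|\delta\|^2$. The functions $a_u$ are continuously differentiable near $0$, so the second sum is at most $G(\lambda+o(1))\|\delta\|^2$. Therefore

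$$\Delta\rho\ge\frac G2\Big(\frac2\tau-\frac\chi2-\lambda-o(1)\Big)\|\delta\|^2,$$

and (A.5) yields (4).

*Convergence.* Let $E=1-\rho$, and suppose that $0$ is an isolated fixed point. Choose a closed ball $U$ centered at $0$ on which (4) holds, $T$ is continuous, and there is no other fixed point. Choose a smaller concentric open ball $U'$ with $T_\tau(U')\subset U$.

Every exact match is a fixed point, so $E$ has a positive minimum $E_0$ on $U\setminus U'$. By (4), the neighborhood $\{y\in U':E(y)<E_0\}$ is invariant, and the steps of an orbit in it tend to zero. Every limit point of the orbit is then a fixed point in $U$, and hence equals $0$.

*Rate.* Suppose that $E\ge\kappa\|y\|^2$ near $0$. Write

$$E=E_1+p_0/2,\qquad E_1=\frac12\sum_{u\ge1}(a_u-\sqrt{q_u})^2, \tag{A.7}$$

where $p_0=0$ if $\chi=0$. Continuous differentiability gives $y^\top\nabla E_1=2E_1+o(\|y\|^2)$. Applying (A.2) with displacement $-y$ gives $y^\top\nabla p_0\ge p_0-g_0\|y\|^2$. Hence, near $0$,

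$$y^\top\nabla E\ge E-o(\|y\|^2)\ge E/2,$$

and so $\|\nabla E\|^2\ge\kappa E/4$. The fixed point is therefore isolated. By (1) and (4), $E$ decreases by a fixed factor at each step, and $\|y\|\le\sqrt{E/\kappa}$ tends to zero geometrically. ∎

### Proof of Theorem 4

Here $K(x)=c(1-\|x\|^2)_+$ and $G=c|B|$. Fix a unit vector $e$. The crescents $C(t)=B\setminus B(-te)$ increase with $t\ge0$. By translation and (A.3),

$$\int_{C(t)}K\,dx=cP(te)\sim\frac{Gt^2}2,\qquad 2c\int_{C(t)}x\,dx=cV(t)\,te\sim Gte\qquad(t\to0).$$

Let $n=m-1$, and set $t_u=\varepsilon^u$ for $1\le u<n$ and $t_n=0$. Give color $u<n$ to $C(t_u)\setminus C(t_{u+1})$. Give color $n$ to the rest of $B$, and color $0$ to the exterior.

All the gradients $\nabla p_u(0)$ are parallel to $e$, so $\Gamma(0)=\lambda ee^\top$. As $\varepsilon\to0$, each color $u<n$ contributes to $\lambda$ the amount

$$(1+o(1))\,\frac{(Gt_u)^2}{4G\cdot Gt_u^2/2}\longrightarrow\frac12 .$$

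Together with (3), this gives $\lambda\to(n-1)/2$. The argument is valid for every $n\ge2$, so it also proves that (3) is sharp.

Put $\mu=\lambda+\frac12$. Since $\mu\to(m-1)/2$, we can fix $\varepsilon$ so that $\tau\mu>2$. In (A.7) we now have $p_0=cP$. Thus $E\ge cP/2$, which proves part 1. Moreover,

$$\nabla E(y)=G\big(\Gamma(0)+\tfrac12I\big)y+o(\|y\|).$$

By symmetry, $T$ preserves the line $\mathbb Re$. On this line,

$$T_{\tau'}(te)=\big((1-\tau'\mu)t+o(t)\big)e,\qquad E(te)=\tfrac12G\mu t^2+o(t^2).$$

Since $1-\tau'\mu\le1-\tau\mu<-1$, part 2 follows. ∎

### Proof of Theorem 5

*The limit.* Let $w_\eta(x)$ be the weight of the color at $x\in B(y)$. Put

$$f(x)=\sqrt{(1-\|x\|^2)_+},\qquad w(x)=f(x)/f(x-y).$$

We show that $\int_{B(y)}|w_\eta-w|\,dx\to0$ uniformly in $y$. On the colors outside the model, both functions vanish almost everywhere. On a color $u$ of the model, $w_\eta^2$ is the ratio of the averages of $f^2$ and $f^2(\cdot-y)$ over $A_u$. Let $t=1-\|x-y\|$ be the depth of $x$ in the window, and fix $\sigma>0$.

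- For $t\ge\sigma$, the convergence $w_\eta\to w$ is uniform.
- For $2\eta<t<\sigma$, we have $w_\eta\le\sqrt{2/t}$. Also $w\le1/\sqrt t$ at every depth. The corresponding integrals are $O(\sqrt\sigma)$.
- The strip $t\le2\eta$ meets $O(M/\eta)$ colors of the model. Let $u$ be one of them, and let $s=|A_u\cap B(y)|>0$. The part of this set at depth below $t$ has area at most $C\eta t$, for an absolute constant $C$. So half of its area lies at depth at least $s/(2C\eta)$, and $p_u(y)\ge cs^2/(4C\eta)$. Since $q_u\le c\pi\eta^2$, we get $w_us=O(\eta^{3/2})$. The integral of $w_\eta$ over the strip is thus $O(M\sqrt\eta)$.

Letting first $\eta$ and then $\sigma$ tend to zero proves the assertion. Now $\rho=\int_{B(y)} w_\eta K(x-y)\,dx$, and $T$ is the mean of $x$ over $B(y)$ with weight $w_\eta$. Therefore

$$\rho_\infty(y)=c\int f(x)f(x-y)\,dx,\qquad T_\infty(y)=\frac{\int_{B(y)}xw\,dx}{\int_{B(y)}w\,dx}.$$

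The denominator is bounded below on compact subsets of $\{\|y\|<2\}$, as the formula below shows. This gives the stated uniformity.

*The closed form.* Let $r=\|y\|>0$. Consider in $\mathbb R^3$ the unit ball at the origin and the unit sphere centered at $(y,z)$. Their centers are at distance $R=\sqrt{r^2+z^2}$.

Above each $x\in B(y)$ the sphere has two points, each with area density $1/f(x-y)$. Each of them lies in the ball for a set of values of $z$ of length $2f(x)$. Thus $4w(x)\,dx$ is the projection onto the plane of the area measure on the spherical cap inside the ball, integrated over $z$.

For $R<2$ this cap has area $\pi(2-R)$. Its first moment about the center of the sphere is $-\pi(1-R^2/4)(y,z)/R$. With $Z=\sqrt{4-r^2}$, we obtain

$$T_\infty(y)-y=-y\,\frac{\int_0^Z(1/R-R/4)\,dz}{\int_0^Z(2-R)\,dz}.$$

For $r=2/\cosh(\xi/2)$,

$$Z=2\tanh(\xi/2),\qquad\int_0^Z\frac{dz}R=\frac\xi2,\qquad\int_0^ZR\,dz=Z+\frac{r^2\xi}4 .$$

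Multiplying the numerator and the denominator by $\cosh^2(\xi/2)$ gives (5). Symmetry gives $T_\infty(0)=0$.

In the same way, $4\rho_\infty/c$ is the integral over $z$ of the volume common to two unit balls at distance $R$. It is therefore strictly decreasing in $r$. This proves part 1.

*The radial map.* Expanding (5) in series shows that $\gamma$ is the mean of $j/2$ under weights proportional to $\xi^{2j+1}/(2j+1)!$, for $j\ge1$. Hence $\xi\,d\gamma/d\xi=\operatorname{Var}(j)>0$. So $\gamma$ decreases strictly from $\infty$ to $\frac12$ as $r$ increases from $0$ to $2$. Evaluation gives $\gamma(0.0448)>2>\gamma(0.045)$, which locates $r_*$.

One step sends the radius $r$ to $\Phi(r)=r|1-\gamma(r)|$. We have $\Phi(r)>r$ for $r<r_*$ and $\Phi(r)<r$ for $r>r_*$.

From (5), $\gamma>(\xi-1)/4$. For $r\le0.2$ we have $\xi>5.98$, so $\gamma>1$ and $\Phi=2(\gamma-1)/\cosh(\xi/2)$. Two further facts are needed.

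First, $\Phi$ is strictly increasing on $(0,0.1]$. There $\xi>7.3$, and

$$\frac{d\gamma}{d\xi}=\frac{\sinh\xi\,(\cosh\xi-1)+\xi\cosh\xi-\xi^2\sinh\xi-\xi}{4(\sinh\xi-\xi)^2}<\frac{\sinh^2\xi}{4(\sinh\xi-\xi)^2}<0.26 .$$

On the other hand, $\frac12(\gamma-1)\tanh(\xi/2)>0.28$. Hence $d\Phi/d\xi<0$, as required.

Second, $\Phi>r_*$ on $[0.1,0.2]$. Indeed, $\Phi>(\xi-5)/(2\cosh(\xi/2))$. This lower bound is log-concave in $\xi$ and exceeds $0.049$ at both endpoints.

It follows that

$$r<\Phi(r)<r_*\quad(0<r<r_*),\qquad\qquad r_*<\Phi(r)<r\quad(r_*<r\le0.2). \tag{A.8}$$

*The orbits.* By (A.8), a sequence of radii that enters $(0,r_*]$ converges to $r_*$. A sequence that stays above $r_*$ decreases to a fixed point of $\Phi$, which must also be $r_*$.

The only other possibility is to reach $0$, which happens only from the radius $r_1$ where $\gamma=1$. This radius cannot be reached from a smaller one. On $(r_1,2)$ the map $\Phi$ is strictly increasing and satisfies $\Phi(r)<r/2$. Thus only finitely many radii lead to $r_1$.

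Every orbit stays on a line through the origin, and the factor $1-\gamma$ is negative near $r_*$. This proves part 2. Part 3 follows from (A.8) and the monotonicity of $\rho_\infty$.

Finally, (A.8) shows that $\Phi$ maps $[0.04,0.2]$ into a compact subset of $(0.04,0.2)$. The step of $T_\infty$ has length $r+\Phi(r)>0.08$ on this interval. By uniform convergence, both properties hold for $T$ when $\eta$ is small. This proves part 4. ∎
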